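# A Four-Point Condition for the Spectral Bisection of Regularized Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bisection of a regularized block model depends on the sizes of the blocks. We ask for which models the bisections obtained with different sizes never contradict one another, so that they are the edges of a single tree. For every assortative model, we prove that this holds if and only if any four blocks either satisfy the four-point condition of tree metrics or form a chain, an order condition weaker than total positivity. Every bisection is then already obtained with two dominant blocks. Hierarchical models pass the test for every regularization parameter. Up to their top level, they are the only strongly assortative models that do. For positive definite bipartite models with at least four blocks, the exact condition is total positivity of order two, which the block-diagonal model violates.

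## 1 Introduction

Spectral embedding represents the nodes of a graph by the first eigenvectors of its Laplacian. The adjacency matrix $A$ is often first replaced by $A_\alpha=A+\alpha J$, with $J$ the all-ones matrix (Amini et al., 2013; Joseph & Yu, 2016; Zhang & Rohe, 2018). One then solves
$$L_\alpha x=\lambda D_\alpha x, \tag{1}$$
where $D_\alpha$ is the degree matrix of $A_\alpha$ and $L_\alpha=D_\alpha-A_\alpha$. The signs of the eigenvector of the second smallest eigenvalue $\lambda_2$ bisect the graph.

De Lara & Bonald (2020) showed that, for disjoint cliques, the signs of the $k$-th eigenvector isolate the $k-1$ largest cliques. The bisection is thus decided by the block sizes, which may only reflect how the data were collected. In their model this does no harm. Other sizes split off another clique, but no two choices give contradictory answers such as $\{1,2\}$ against $\{3,4\}$ and $\{1,3\}$ against $\{2,4\}$. We call a block model with this property *coherent*. Which block models are coherent?

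Earlier work gives sufficient conditions, of two kinds. When the weights are totally positive, the second eigenvector respects a linear order (Gantmacher & Krein, 2002; Schriever, 1983). When they come from a tree, it respects the tree. This second idea goes back to Fiedler (1975). It was developed for the unnormalized Laplacian by Stone & Griffing (2009) and Aizenbud et al. (2021). For hierarchical block models, Li et al. (2022) analyze balanced binary trees, and Lei et al. (2020) analyze general binary trees with the unnormalized Laplacian. Ackerman et al. (2012) study whether clustering algorithms react to reweighted data. To our knowledge, the compatibility of the resulting cuts has not been studied, and no necessary condition is known.

In this paper, we give a necessary and sufficient condition that involves only four blocks at a time. It covers both families above, as well as models that belong to neither. We then determine which strongly assortative models stay coherent as $\alpha$ grows, and we solve the same problem for bipartite graphs. The latter result disproves an extension that De Lara & Bonald state after their bipartite theorem.

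Section 2 describes the bisections of a block model. Section 3 proves the criterion, and Section 4 applies it to the regularization parameter. Section 5 treats bipartite graphs, Section 6 gives examples, and Section 7 concludes.

## 2 Bisections of Block Models

Consider $K\ge2$ blocks with sizes $n=(n_1,\dots,n_K)$ and membership matrix $Z$, and let $A=ZCZ^T$. The matrix $C$ is symmetric and non-negative. We assume that it is *assortative*, meaning that $C_{ij}^2<C_{ii}C_{jj}$ for $i\ne j$.

Fix $\alpha\ge0$ such that $G=C+\alpha J$ has positive entries, which is automatic if $\alpha>0$. Adding $\alpha J$ keeps the $2\times2$ principal submatrices positive definite, so
$$G_{ij}^2<G_{ii}G_{jj}\qquad(i\ne j). \tag{2}$$

A *cut* is a partition of the blocks into two non-empty sides. It is a *bisection* if, for some block sizes, $\lambda_2$ is simple and its eigenvector is positive on one side and negative on the other. Two cuts *cross* if each side of one meets each side of the other. The model $G$ is *coherent* if no two of its bisections cross.

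We start with a variant of the aggregation result of De Lara & Bonald (2020).

**Proposition 1.** *Given the sizes, let $U=\mathrm{diag}(n_j/(Gn)_j)$. The second largest eigenvalue $\sigma_2$ of $GU$ is positive and equals $1-\lambda_2$. The two eigenspaces correspond by a linear bijection that preserves the sign of each block. Conversely, let $U$ be any positive diagonal matrix. If $\sigma_2$ is simple and its eigenvector has no zero entry, then the signs of this eigenvector define a bisection.*

*Proof.* Write (1) as $A_\alpha x=(1-\lambda)D_\alpha x$. If $\lambda\neq1$, then $x=Zy$ for some $y$, and the equation becomes $GUf=(1-\lambda)f$ with $f_j=(Gn)_jy_j$. The matrix $GU$ is similar to $U^{1/2}GU^{1/2}$, so $\sigma_2>0$ by (2) and interlacing.

Conversely, let $h$ be the Perron vector of $GU$. The real sizes $n=Uh$ give a multiple of $U$. The conclusion is stable under small perturbations and under scaling of $n$, so the sizes can be taken to be integers. ∎

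For distinct blocks $a,b$, let $\rho_{ab}(x)=G_{ax}/G_{bx}$. By (2), $\rho_{ab}(b)<\rho_{ab}(a)$. Take any $t$ between these two numbers that is not a value of $\rho_{ab}$. We call the cut with sides $\{\rho_{ab}>t\}$ and $\{\rho_{ab}<t\}$ a *pair cut*, *generated* by $a$ and $b$. Such cuts appear when $a$ and $b$ are much larger than the other blocks.

**Proposition 2.** *Every pair cut is a bisection.*

*Proof.* The signs of $f=G(e_a-te_b)$ give the cut, and $f_a>0>f_b$. Set $U_{aa}=1/f_a$ and $U_{bb}=-t/f_b$, with all other entries of $U$ equal to zero. Then $GUf=f$.

The non-zero eigenvalues of $GU$ are those of a $2\times2$ matrix with positive entries. Since $f$ changes sign, $1$ is the smaller of the two, and it is simple. Now make the other diagonal entries of $U$ positive and small, and apply Proposition 1. ∎

## 3 Coherence of Block Models

A *quartet* is a set $\{i,j,k,l\}$ of four blocks. It has three *products*,
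$$G_{ij}G_{kl},\qquad G_{ik}G_{jl},\qquad G_{il}G_{jk}.$$
We write $ij|kl$ if the first is at least as large as both others, and $ij\|kl$ if it is strictly larger than both. The quartet is *flat* if the three products are equal. It is *tree-like* if the two smallest are equal, which is the four-point condition of Buneman (1971) for $-\log G$.

For distinct blocks $i,p,j$, we say that $p$ *lies between* $i$ and $j$ if
$$G_{ip}G_{pj}\ge G_{pp}G_{ij}.$$
A *chain* is a sequence of distinct blocks in which each block lies between any earlier and any later one. We will show that coherence is equivalent to the following condition.

**(Q)** *Every quartet is tree-like or can be ordered as a chain.*

For $i,j\ne p$, let
$$\kappa^p_{ij}=\frac{G_{pp}G_{ij}}{G_{ip}G_{jp}},$$
and write $i\sim_pj$ if $\kappa^p_{ij}>1$. This holds exactly when $i=j$ or $p$ does not lie between $i$ and $j$. A *center* of a quartet is one of its blocks that lies between any two of the other three. We use four elementary facts.

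**(F1)** Among three blocks, at most one lies between the other two, since the product of two such inequalities contradicts (2). Hence a quartet has at most one center. In a chain, the only betweenness relations are those given by the order, so a chain of four blocks has no center.

**(F2)** The numbers $\kappa^p_{ij},\kappa^p_{ik},\kappa^p_{jk}$ are the products of $\{i,j,k,p\}$, up to a common factor. Hence a chain $(a,b,c,d)$ satisfies $ab\|cd$, because $\kappa^b_{cd}>1\ge\kappa^b_{ac},\kappa^b_{ad}$. Also, if $ij|kp$ and $p$ lies between $i$ and $j$, then $p$ is a center.

**(F3)** Some pair cut generated by $a,b$ separates $\{a,k\}$ from $\{b,l\}$ if and only if
$$G_{ak}G_{bl}>G_{al}G_{bk},\qquad a\sim_bk,\qquad b\sim_al.$$
Indeed, these conditions say that $\rho_{ab}$ is larger at $a$ and $k$ than at $b$ and $l$.

**(F4)** Call a symmetric matrix $M$ *hierarchical* if, for all distinct $i,j,k$, the two smallest of $M_{ij},M_{ik},M_{jk}$ are equal. Every quartet of a positive hierarchical matrix is tree-like. Indeed, let $M_{ij}$ be the largest of its six off-diagonal entries. Then $M_{ik}=M_{jk}$ and $M_{il}=M_{jl}$, so two products equal $M_{ik}M_{il}$. This is at most $M_{ij}\min(M_{ik},M_{il})\le M_{ij}M_{kl}$.

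**Lemma 1.** *If no two pair cuts cross, then (Q) holds.*

*Proof.* A quartet $\{1,2,3,4\}$ that is not tree-like has a unique smallest product, say $G_{14}G_{23}$. Exchanging the names 2 and 3 if necessary, no pair cut separates $\{1,3\}$ from $\{2,4\}$.

By (F3) with generators 1 and 2, either 2 lies between 1 and 3, or 1 lies between 2 and 4. By (F2), we have $\kappa^2_{14}<\kappa^2_{13}$ and $\kappa^1_{23}<\kappa^1_{24}$. So one of the blocks 1, 2 lies between the other and each of 3, 4. The same argument with generators 3 and 4 shows that one of the blocks 3, 4 lies between the other and each of 1, 2. The quartet is therefore a chain. ∎

In the next three lemmas we assume (Q). Every quartet is then flat or has a strictly largest product. Moreover, $\sim_p$ is an equivalence relation: transitivity follows from (F2) in a tree-like quartet and from (F1) in a chain. We call its classes the *classes at $p$*.

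In a tree metric, $ik|bj$ and $ik|bl$ imply $ik|jl$. Rules of this kind are standard in phylogenetics (Bandelt & Dress, 1986). Under (Q) the rule can fail, but only in one way.

**Lemma 2.** *Let $b,i,j,k,l$ be distinct blocks such that $ik|bj$ and $ik|bl$ hold but $ik|jl$ does not. Then one of the first two quartets is flat, and $i$ or $k$ is a center of $\{i,j,k,l\}$.*

*Proof.* We work within these five blocks. In a tree-like quartet, $ik|xy$ is equivalent to $\rho_{ik}(x)=\rho_{ik}(y)$, which is a transitive relation. So some quartet is not tree-like. Number the blocks so that it is the chain $(1,2,3,4)$. By (F2) and (F4) applied to $\kappa^5$, some quartet containing 5 is not tree-like either, and is thus a chain.

We first show that the five blocks form a chain or, after possibly reversing $(1,2,3,4)$, a *fork*. By a fork we mean that $(1,2,3,5)$ is also a chain, that $12\|45$, $13|45$ and $23|45$, and that at most one of the last two quartets is flat.

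*Case 1: $5\sim_23$ and $5\sim_32$.* The classes at 2 are $\{1\},\{3,4,5\}$, and those at 3 are $\{1,2,5\},\{4\}$. By (F1), there is a single class at 1 and at 4, and we have $1\sim_52$ and $3\sim_54$. If there were a single class at 5, the only chain of four blocks would be $(1,2,3,4)$, up to reversal, which is excluded. So there are two classes at 5, and $(1,2,5,3,4)$ is a chain.

*Case 2: up to reversal, $5\not\sim_32$.* Then 3 lies between 5 and each of 1, 2. By (F1), $5\sim_23$, so $(1,2,3,5)$ is a chain. There is a single class at 1, and the blocks 1, 2, 3 are equivalent at 4 and at 5. If there are two classes at 4 or at 5, then $(1,2,3,4,5)$ or $(1,2,3,5,4)$ is a chain.

Otherwise, every chain of four blocks has 2 and 3 in the middle and 1 at one end. So the three quartets containing both 4 and 5 are tree-like, and $\{1,2,3,5\}$ is not. By (F2) with $p=2$, we have $12\|45$. Writing $\kappa=\kappa^3$, we deduce that
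$$\kappa_{14}/\kappa_{15}=\kappa_{24}/\kappa_{25}.$$
If this ratio exceeded 1, then $\kappa_{15}=\kappa_{45}=\kappa_{25}$, and $\{1,2,3,5\}$ would be tree-like. If it were less than 1, then $\{1,2,3,4\}$ would be tree-like. So it equals 1, which gives $13|45$ and $23|45$. These two quartets are not both flat, because $\kappa_{14}\ne\kappa_{24}$. We have a fork.

To conclude, use the order of the chain, or the order $1,\dots,5$ for a fork. In every quartet, the relation "first two | last two" holds. If $ik|bj$ and $ik|bl$ were both of this form, then so would be $ik|jl$. So one of them is not, and its quartet is flat.

We are therefore in a fork. Up to exchanging 4 and 5, this relation is $x4|35$, where $\{x,x'\}=\{1,2\}$. The other relation is of the form "first two | last two" and shares the pair $\{i,k\}$ with it. It can only be $xx'|35$. Thus $\{i,k\}=\{3,5\}$ and $\{j,l\}=\{x',4\}$. Finally $\kappa_{45}=\kappa_{x4}\le1$, so 3 is a center of $\{x',3,4,5\}$. ∎

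**Lemma 3.** *(a) If a pair cut separates $\{i,k\}$ from $\{j,l\}$, then $ik|jl$. (b) If $ik\|jl$, then some pair cut separates $\{i,k\}$ from $\{j,l\}$. (c) No two pair cuts cross.*

*Proof.* (a) Let the cut be generated by $a$, on the side of $i,k$, and by $b$.

Suppose first that the quartet contains both generators, say $i=a$ and $j=b$. We claim that
$$ak\|bl. \tag{3}$$
By (F3), $G_{ak}G_{bl}>G_{al}G_{bk}$, which proves (3) if the quartet is tree-like. If it is a chain, the only alternative to (3) is $ab\|kl$. But then one of $a,b$ lies between the other and each of $k,l$, contrary to (F3).

Suppose next that the quartet contains exactly one generator, say $j=b$. By (3), we have $bl\|ai$ and $bl\|ak$. Neither quartet is flat, so Lemma 2 gives $bl|ik$.

Suppose finally that it contains no generator and that $ik|jl$ fails. We know that $ik|bj$ and $ik|bl$, so $i$ or $k$ is a center by Lemma 2. Using $a$ instead of $b$, we find that $j$ or $l$ is also a center. This contradicts (F1).

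(b) Since there is at most one center, we may assume that neither $i$ nor $j$ is a center. By (F2), $j\sim_il$ and $i\sim_jk$. Now apply (F3) with generators $i$ and $j$.

(c) Suppose that a pair cut generated by $a,b$ crosses a second pair cut. On the side of $a$, choose a block $k$ that the second cut separates from $a$. On the side of $b$, choose a block $l$ that it separates from $b$. Then (3) holds, while the second cut splits $\{a,k,b,l\}$ into two other pairs. This contradicts (a). ∎

We now use the splits-equivalence theorem (Buneman, 1971; Semple & Steel, 2003, Chapter 3). For any family of pairwise non-crossing cuts, there is a tree with the blocks placed at its vertices whose edges induce exactly these cuts, and in which every vertex of degree at most 2 carries a block.

Let $T$ be this tree for the pair cuts. Any two blocks are separated by a pair cut, so we may identify each block with its vertex. The *branches* at a vertex $p$ are the sets of blocks in the components of $T-p$.

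If $p$ is a block, the class of $b$ at $p$ is $\{x:\rho_{pb}(x)<\rho_{pb}(p)\}$. This is a side of a pair cut and does not contain $p$, so it is contained in one branch. If $p$ is a leaf, the cut isolating $p$ is generated by $p$ and some $b$, so all other blocks are in the class of $b$. This gives one more fact.

**(F5)** A block lies between any two blocks taken from different branches at it. A leaf lies between no two blocks.

We say that a positive vector $\eta$ *certifies* a cut if, for all $i\ne j$, we have $G_{ij}\ge\eta_i\eta_j$ when $i,j$ are on the same side, and $G_{ij}\le\eta_i\eta_j$ otherwise.

**Lemma 4.** *For each vertex $p$ of $T$, one vector $\eta$ certifies all edges at $p$, and $R=G-\eta\eta^T$ has the following properties.*

*(i) If $p$ is a block, then $R_{pp}\le0$ and $R_{px}=0$ for all $x\ne p$.*

*(ii) If $p$ has degree at least 3, then $R_{xy}=0$ for all $x,y$ in different branches.*

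*Proof.* We use Lemma 3(a) throughout.

*Degree at most 2.* Here $p$ is a block, and we write $\kappa=\kappa^p$. It suffices to find $\gamma\in(0,1]$ such that $\kappa\ge\gamma$ within branches and $\kappa\le\gamma$ across them. We can then take $\eta_p=\sqrt{G_{pp}/\gamma}$ and $\eta_x=G_{px}/\eta_p$ for $x\neq p$. For a leaf, $\gamma=1$ works by (F5).

For degree 2, let $\gamma=\kappa_{ij}$ be the largest value across the two branches. Then $\gamma\le1$ by (F5). Take distinct blocks $k,k'$ in one branch, say that of $i$. If $k\sim_pk'$, then $\kappa_{kk'}>\gamma$. Otherwise one of them, say $k$, is not in the class of $i$. Then $p$ is a center of $\{i,j,k,p\}$, so this quartet is tree-like, and $ik|jp$ gives $\kappa_{kj}=\kappa_{ij}$. Finally, $kk'|jp$ gives $\kappa_{kk'}\ge\kappa_{kj}=\gamma$.

*Degree at least 3.* Call *parts* the branches at $p$, together with $\{p\}$ if $p$ is a block. We claim that, for $i,j$ in different parts,
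$$\rho_{ij}\text{ is constant outside the parts of }i\text{ and }j. \tag{4}$$
No edge splits four blocks from different parts into two pairs, so such a quartet is flat by Lemma 3(b). This proves (4) when there are at least four parts.

Otherwise there are three parts, all of them branches. Suppose that $\rho_{ij}(k)\ne\rho_{ij}(k')$ for some $k,k'$ in the third branch. Since $kk'|ij$, this quartet is not tree-like. It is thus a chain, in which, say, $i$ lies between $j$ and each of $k,k'$. By (F5), $i$ is not a leaf, so its branch contains another block $b$.

Write $\kappa=\kappa^i$. From $jk|bi$ and (F2), $i$ is a center of $\{b,i,j,k\}$. This quartet is thus tree-like, and
$$\kappa_{bk}=\kappa_{bj}\le\kappa_{jk}\le1. \tag{5}$$
The same holds for $k'$. Hence $\kappa_{bk}=\kappa_{bk'}$, whereas $\kappa_{jk}\ne\kappa_{jk'}$. Since $kk'|bj$, the quartet $\{k,k',b,j\}$ is a chain, and one of $b,j$ lies between the other and $k$. This means that
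$$\kappa_{bj}\kappa_{bk}\ge\kappa_{bb}\kappa_{jk}\qquad\text{or}\qquad\kappa_{bj}\kappa_{jk}\ge\kappa_{jj}\kappa_{bk}.$$
Both contradict (5), because $\kappa_{bb},\kappa_{jj}>1$. So (4) holds.

Now set $\eta_x^2=G_{xi}G_{xj}/G_{ij}$, where $x,i,j$ lie in three different parts. By (4), this does not depend on the choice of $i$ and $j$. It follows that $G_{xy}=\eta_x\eta_y$ whenever $x,y$ lie in different parts. For distinct $x,y$ in the same branch, $xy|ij$ gives $G_{xy}\ge\eta_x\eta_y$. If $p$ is a block, (F5) gives $\eta_p^2\ge G_{pp}$. ∎

We can now prove the main result. The last step adapts the Perron-branch method that Kirkland et al. (1996) introduced for weighted trees.

**Theorem 1.** *An assortative block model is coherent if and only if it satisfies (Q). In that case, its bisections are exactly its pair cuts, that is, the edges of $T$. Moreover, for all block sizes, $\lambda_2$ has an eigenvector that is non-negative on one side of an edge of $T$ and non-positive on the other.*

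*Proof.* Coherence implies (Q) by Proposition 2 and Lemma 1. Assume now (Q). By Proposition 2 and Lemma 3(c), it suffices to prove the last assertion. Replacing $G$ by $U^{1/2}GU^{1/2}$ changes neither (Q) nor the pair cuts. By Proposition 1, we may thus work with the second largest eigenvalue $\sigma_2>0$ of $G$ itself.

Let $S$ be a side of an edge, and let $\eta$ certify this edge. Let $P(S,\eta)$ be the set of eigenvectors $x$ for the largest eigenvalue of $G-\eta\eta^T$ such that
$$x\ge0\text{ on }S,\qquad x\le0\text{ outside }S,\qquad\|x\|_1=1.$$
This set is convex and compact. Changing the signs of the coordinates outside $S$ makes all off-diagonal entries of the matrix non-negative, so the set is non-empty by the Perron–Frobenius theorem. By interlacing, the largest eigenvalue is at least $\sigma_2$.

Suppose that $\eta^Tx=0$ for some such $S,\eta,x$. Then $x$ is an eigenvector of $G$ with eigenvalue at least $\sigma_2$. It changes sign, so it is not the Perron vector. Its eigenvalue is therefore $\sigma_2$, as required.

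Suppose, for a contradiction, that $\eta^Tx$ never vanishes. By convexity, its sign is constant on each set $P(S,\eta)$. By compactness, this sign is locally constant in $\eta$. The certificates of an edge form a convex set in logarithmic coordinates, so the sign depends only on $S$. It is reversed when $S$ is replaced by its complement.

Orient each edge towards its side of positive sign. Since $T$ is a finite tree, some vertex $p$ has only incoming edges. For the vector $\eta$ of Lemma 4 at $p$, this means that
$$\eta^Tx<0\quad\text{for every branch }B\text{ at }p\text{ and every }x\in P(B,\eta). \tag{6}$$
If $p$ is a block, all these vectors $x$ vanish at $p$, by Lemma 4(i) and $\sigma_2>0$. There are three cases.

- If $p$ is a leaf, every $x\in P(B,\eta)$ is non-negative.
- If $p$ has two branches $B,B'$, then $x\in P(B,\eta)$ implies $-x\in P(B',\eta)$.
- If $p$ has at least three branches, then $G-\eta\eta^T$ is block-diagonal. Its largest eigenvalue has a non-negative eigenvector supported on one branch $B$. After normalization, this vector belongs to $P(B,\eta)$.

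Each case contradicts (6). ∎

Coherence can thus be tested in $O(K^4)$ operations, without computing any eigenvector. The proof of sufficiency works for every positive diagonal matrix $U$. It therefore also applies to the second eigenvector of the adjacency matrix, and to the regularization that inflates the degrees (Qin & Rohe, 2013).

The criterion is simplest for generic weights, where no quartet is tree-like.

**Corollary 1.** *If $K\ge4$ and no quartet is tree-like, the model is coherent if and only if its blocks can be ordered as a single chain.*

*Proof.* A chain satisfies (Q). Conversely, assume coherence. If $T$ had a vertex of degree at least 3, then three blocks from different branches and any fourth block would form a tree-like quartet, by Lemma 4. So $T$ is a path, and its vertices form a chain by (F5). ∎

## 4 Impact of the Regularization Parameter

We now fix $C$ and let $\alpha$ vary. Block $p$ lies between $i$ and $j$ if and only if
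$$\alpha\,(C_{pp}+C_{ij}-C_{ip}-C_{pj})\le C_{ip}C_{pj}-C_{pp}C_{ij}. \tag{7}$$
We call $C$ *strongly assortative* if the coefficient of $\alpha$ is positive for all distinct $i,p,j$. This holds, for instance, if $C_{pp}>2C_{ip}$ for all $i\ne p$. Large values of $\alpha$ then destroy all chains of three or more blocks.

For a hierarchical matrix with $C_{ii}>C_{ij}$ for all $i\ne j$, the *clusters* of the dendrogram are the sets $\{x:C_{ax}>s\}$ that are neither empty nor full.

**Theorem 2.** *(a) A hierarchical model is coherent for every $\alpha>0$. If moreover $C_{ii}>C_{ij}$ for all $i\ne j$, its bisections are exactly the cuts that separate one cluster from the rest.*

*(b) Suppose that $C$ is strongly assortative and that the model is coherent for arbitrarily large $\alpha$. Then the blocks can be divided into at most three groups, such that $C$ is hierarchical within each group and constant between any two groups.*

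*Proof.* (a) The matrix $G$ is hierarchical, so (Q) holds by (F4). Moreover, $\rho_{ab}(x)$ equals $G_{ax}/G_{ab}>1$ if $C_{ax}>C_{ab}$, equals $G_{ab}/G_{bx}<1$ if $C_{bx}>C_{ab}$, and equals 1 otherwise. The pair cuts generated by $a,b$ therefore split off exactly the clusters that contain one of these two blocks but not the other. Theorem 1 concludes.

(b) We may assume that $K\ge4$. For large $\alpha$, no block lies between two others, so all blocks are leaves of $T$ by (F5). There are finitely many such trees, so the same tree $T$ occurs for two values of $\alpha$.

By Lemma 4(ii), for both values, the submatrix of $C+\alpha J$ between the two sides of an edge has rank one. Subtracting the two equations for each $2\times2$ minor shows that $C_{ij}=u_i+v_j$ on this submatrix. The minors then give $(u_i-u_k)(v_j-v_l)=0$, so $u$ or $v$ is constant. Thus one side of each edge is a *module*, meaning that its blocks have equal weights to any given outside block.

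Orient each edge away from such a side, and let $p$ be a vertex with only incoming edges. All branches at $p$ are modules.

Let $B$ be such a branch, with at least two blocks, and let $q$ be the corresponding neighbor of $p$. Since $B$ is a module, the vector $\eta$ of Lemma 4 at $q$ is constant on $B$. So the sub-branches of $B$ at $q$ are modules, the weights between them all take the same value, and the weights within them are at least that value. By induction, $C$ is hierarchical on $B$.

This proves the result if $p$ has at most three branches. Otherwise, the vector $\eta$ at $p$ takes a constant value $\eta_r$ on each branch $r$. Four blocks from different branches form a flat quartet for both values of $\alpha$. By subtraction, the three sums such as $G_{ij}+G_{kl}$ are equal. This gives $(\eta_1-\eta_2)(\eta_3-\eta_4)=0$ for any four branches, in any order. Hence all the $\eta_r$ but at most one are equal. The branches with this common value form one hierarchical group, and the remaining branch, if any, forms a second. ∎

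Three groups can be needed. Join three hierarchical groups by arbitrary positive weights. If the weights within the groups are large enough, every quartet is tree-like for every $\alpha$.

## 5 Coherence of Bipartite Graphs

Consider now a bipartite graph in which block $j$ has $n_j$ nodes in the first part and $m_j$ nodes in the second. The biadjacency matrix is $Z_1CZ_2^T$, where $Z_1,Z_2$ are the membership matrices. As proposed by De Lara & Bonald (2020), we regularize by adding $\alpha$ to this matrix only, which gives $Z_1GZ_2^T$.

A bisection is now read from the signs of the second eigenvector on one part, and both families of sizes may vary. Since $G$ is symmetric, the two parts give the same set of bisections. The proofs of this section are in the appendix.

Recall that $G$ is *totally positive of order two* ($\mathrm{TP}_2$) if $G_{ki}G_{lj}\ge G_{kj}G_{li}$ whenever $k<l$ and $i<j$.

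**Theorem 3.** *Let $K\ge4$ and let $G$ be positive definite. The bipartite model is coherent if and only if the blocks can be ordered so that $G$ is $\mathrm{TP}_2$.*

Sufficiency is classical (Gantmacher & Krein, 2002; Schriever, 1983). The new part is that nothing else works. In particular, no branching tree survives in the bipartite setting.

For the block-diagonal model $G=I+\alpha J$, no block lies between two others, so $G$ is not $\mathrm{TP}_2$ in any order. Hence, for every $\alpha>0$ and $K\ge4$, an open set of block proportions gives a bisection with at least two blocks on each side.

Theorem 2 of De Lara & Bonald (2020) states that the largest blocks are isolated first when $(n_j)$ and $(m_j)$ are both decreasing. They add that this ordering assumption can be removed, and we have just seen that it cannot. The proof of their Lemma 5 treats the sign of a block-dependent numerator as constant, without justification. Their theorem itself is nevertheless true, as a special case of the following result.

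**Proposition 3.** *Let $C=I$, $\alpha>0$ and $2\le k\le K$. Suppose that $n_i>n_j$ and $m_i>m_j$ whenever $i<k\le j$. Then the $k$-th smallest eigenvalue is simple. On both parts, its eigenvector has one sign on the blocks $1,\dots,k-1$ and the opposite sign on the others.*

## 6 Examples

### 6.1 Blocks on a path

Take four blocks with $C_{ii}=3$, weight 1 between consecutive blocks, and weight 0 otherwise. Without regularization the aggregate matrix is tridiagonal, so every bisection cuts the path once. For $\alpha=1$,
$$\rho_{23}=(2,2,\tfrac12,\tfrac12),\qquad\rho_{21}=(\tfrac12,2,2,1).$$
Both $\{1,2\}$ against $\{3,4\}$ and $\{2,3\}$ against $\{1,4\}$ are therefore bisections. The same two pair cuts exist for every $\alpha>0$. Any amount of regularization makes this model incoherent.

### 6.2 Gaussian weights

Let $G_{ij}=\exp(-\|v_i-v_j\|^2/s)$ for distinct points $v_1,\dots,v_K$. Block $p$ lies between $i$ and $j$ exactly when the angle at $v_p$ is at least $\pi/2$. Chains are thus the discrete form of the arcs with increasing chords of Larman & McMullen (1972).

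Points on a half circle form a chain, so they define a coherent model for every $s>0$. Four consecutive vertices of a regular hexagon give a chain that is neither tree-like nor $\mathrm{TP}_2$. This model is coherent as a graph and incoherent as a bipartite graph.

### 6.3 Mixed models

Start from a chain $(1,2,3,4)$ that is not tree-like. Replace block 4 by two copies, joined by the weight $G_{44}$ and given larger diagonal entries. The quartets containing both copies are tree-like, and the other two are chains. The model is coherent, although it is neither a tree metric nor a chain.

## 7 Conclusion and Perspectives

Block sizes decide which spectral bisection is found, and a condition on four blocks decides whether the possible bisections fit into one tree. For strongly assortative models, heavy regularization reduces this condition to a hierarchy below the top level. For bipartite graphs, the condition becomes total positivity of order two.

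Our characterizations concern only the second eigenvector, and in the bipartite case they require a symmetric positive definite matrix. We have not found their analogues for higher eigenvectors or for rectangular connectivity matrices. It would also be useful to bound how often crossing bisections occur when (Q) holds only approximately.

## Appendix: Proofs for Bipartite Graphs

Let $x,y\in\mathbb R^K$ be the block values of an eigenvector on the two parts, and let $\sigma=1-\lambda$. Set
$$f_j=(Gm)_jx_j,\quad g_j=(Gn)_jy_j,\quad U=\mathrm{diag}\big(n_j/(Gm)_j\big),\quad V=\mathrm{diag}\big(m_j/(Gn)_j\big).$$
The eigenvalue problem reads $GVg=\sigma f$ and $GUf=\sigma g$. So the bisection of the second part is given by the second eigenvector of $GUGV$.

All positive diagonal matrices $U,V$ arise in this way, up to scalars. Indeed, take $m=Vh$ and $n=UGVh$, where $h$ is the Perron vector of $GUGV$. As in Proposition 1, integer sizes suffice.

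**Lemma 5.** *Let $\xi,\zeta\in\mathbb R^K$, where $\zeta$ has exactly two non-zero entries, of opposite signs. Suppose that $\xi_j(G\zeta)_j>0$ whenever $\xi_j\ne0$, and that $\zeta_j(G\xi)_j>0$ whenever $\zeta_j\ne0$. Then some bisection separates the positive entries of $G\xi$ from the negative ones.*

*Proof.* After a small change in one non-zero entry of $\xi$, the vector $g=G\xi$ has no zero entry. Define $U_{jj}=\xi_j/(G\zeta)_j$ on the support of $\xi$ and $V_{jj}=\zeta_j/g_j$ on the support of $\zeta$, with zeros elsewhere. Then $GUGVg=g$.

The non-zero eigenvalues of $GUGV$ are those of a $2\times2$ matrix with positive entries. Since $g$ changes sign on the support of $\zeta$, the eigenvalue 1 is the second largest and is simple. It remains to perturb $U$ and $V$ into positive diagonal matrices. ∎

*Proof of Theorem 3.* Suppose that $G$ is $\mathrm{TP}_2$. The matrix $GUGV$ has positive eigenvalues $\theta_1>\theta_2\ge\dots\ge\theta_K$. Its matrix of $2\times2$ minors is non-negative by the Cauchy–Binet formula. If $\theta_2$ is simple, with eigenvector $g$, the spectral radius of this matrix of minors is the simple eigenvalue $\theta_1\theta_2$. Its eigenvector $(h_ig_j-h_jg_i)_{i<j}$ has constant sign by the Perron–Frobenius theorem. So $g_j/h_j$ is monotone, and every bisection splits off an initial segment. Such cuts do not cross.

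Conversely, suppose that the bipartite model is coherent. Lemma 5 with $\xi=\zeta$ shows that all pair cuts are bisections. So (Q) holds by Lemma 1, and the tree $T$ is defined.

*The tree is a path.* Suppose that a vertex has degree at least 3. Choose leaves in three of its branches, and a fourth block, called 4. Name the leaves 1, 2, 3 so that 4 is not in the branch of 1 or of 2. By (4) and (F5),
$$\rho_{12}(2)<\rho_{12}(3)=\rho_{12}(4)<\rho_{12}(1),\qquad\rho_{32}(4)<\rho_{32}(3).$$
Choose $t\in(\rho_{12}(2),\rho_{12}(3))$ and $s\in(\rho_{32}(4),\rho_{32}(3))$, and set
$$\zeta=e_1-te_2,\qquad\xi=e_1-\rho_{12}(3)\,e_2+\varepsilon\,(e_3-se_2).$$
The vector $G\zeta$ is positive at 1 and 3 and negative at 2. For small $\varepsilon>0$, the vector $G\xi$ is positive at 1 and 3 and negative at 2 and 4. By Lemma 5, some bisection separates $\{1,3\}$ from $\{2,4\}$. Exchanging the roles of 1 and 2 gives a bisection that crosses it, a contradiction. So $T$ is a path, and the blocks form a chain by (F5).

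*The chain is $\mathrm{TP}_2$.* As the entries are positive, it suffices to check the minors with consecutive rows and consecutive columns. Those whose rows and columns overlap are non-negative, by (2) and the chain property. Any other violation involves four blocks, which we rename $1,2,3,4$ in chain order, such that $\rho_{34}(1)<\rho_{34}(2)$.

Since 3 lies between 1 and 4, we also have $\rho_{34}(4)<\rho_{34}(3)\le\rho_{34}(1)$. Let $\zeta=e_3-te_4$, with $t\in(\rho_{34}(1),\rho_{34}(2))$. Then $G\zeta$ is positive at 2 and negative at 1 and 4.

Let $\xi=e_2-ce_1-c'e_4$, where $c,c'$ are chosen so that $g=G\xi$ vanishes at 1 and 4:
$$c=\frac{G_{12}G_{44}-G_{14}G_{24}}{G_{11}G_{44}-G_{14}^2},\qquad c'=\frac{G_{11}G_{24}-G_{12}G_{14}}{G_{11}G_{44}-G_{14}^2}.$$
Both are positive by (F1). Positive definiteness gives $g_2=\xi^TG\xi>0$, and the signs of $G\zeta$ give $g_3=\xi^TG\zeta>0$. After a slight increase of $c$, we have $g_1,g_4<0<g_2,g_3$.

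By Lemma 5, some bisection separates $\{2,3\}$ from $\{1,4\}$. It crosses an edge of $T$ that separates $\{1,2\}$ from $\{3,4\}$, a contradiction. ∎

*Proof of Proposition 3.* Let $a_j$ and $b_j$ be the proportions of block $j$ in the two parts. For $z=\sigma^2$ with $\sigma>0$, define $\Delta_j=z(a_j+\alpha)(b_j+\alpha)-a_jb_j$ and
$$P=\sum_j\frac{a_j(a_j+\alpha)}{\Delta_j},\qquad Q=\sum_j\frac{b_j(b_j+\alpha)}{\Delta_j},\qquad R=\frac1\alpha-\sum_j\frac{a_jb_j}{\Delta_j}.$$
By assumption, the values of $z$ such that $\Delta_j<0$ for $j<k$ and $\Delta_j>0$ for $j\ge k$ form a non-empty open interval in $(0,1)$. On this interval, $P$ and $Q$ decrease from $+\infty$ to $-\infty$. At its left end, $R$ tends to $-\infty$.

Let $w_j$ be the $j$-th term of $P$. Expanding $1=\sum_ja_j\Delta_j/\Delta_j$ gives
$$\alpha R=\alpha zP-(1-z)\sum_jw_jb_j.$$
Choose $b^*$ such that $b_i>b^*>b_j$ whenever $i<k\le j$. At the zero of $P$, we have $\sum_jw_jb_j=\sum_jw_j(b_j-b^*)<0$, so $R>0$. By symmetry, $R>0$ at the zero of $Q$. By continuity, there is a point $z$ to the left of both zeros at which $P,Q>0$ and $R=\sigma\sqrt{PQ}$.

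In symmetric form, the aggregate eigenvalue problem is $(N-FEF^T)v=0$. Here $N$ is block-diagonal and $F$ has two columns, with
$$N_j=\begin{pmatrix}\sigma a_j(b_j+\alpha)&-a_jb_j\\-a_jb_j&\sigma b_j(a_j+\alpha)\end{pmatrix},\quad F_j=\begin{pmatrix}a_j&0\\0&b_j\end{pmatrix},\quad E=\begin{pmatrix}0&\alpha\\\alpha&0\end{pmatrix}.$$
Since $\det N_j=a_jb_j\Delta_j$, the matrix $N$ has $k-1$ negative eigenvalues. Moreover,
$$E^{-1}-F^TN^{-1}F=\begin{pmatrix}-\sigma P&R\\R&-\sigma Q\end{pmatrix}$$
has one negative eigenvalue, and its kernel is spanned by $u=(\sqrt Q,\sqrt P)^T$.

The matrix $E^{-1}$ also has one negative eigenvalue. Comparing the two Schur complements of $\begin{pmatrix}N&F\\F^T&E^{-1}\end{pmatrix}$, we find that $N-FEF^T$ has $k-1$ negative eigenvalues and a one-dimensional kernel. So $1-\sigma$ is the $k$-th smallest eigenvalue, and it is simple. Its eigenvector is $N^{-1}Fu$, whose two entries on block $j$ have the sign of $\Delta_j$. ∎
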